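# PAC learnability under non-atomic measures: the price of an unknown noise rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov proved, assuming Martin's Axiom (MA), that a concept class is PAC learnable under non-atomic measures exactly when its VC dimension modulo countable sets, $d$, is finite. We determine how much of this criterion survives when labels are flipped independently with a small unknown probability. The criterion fails in ZFC, for explicit classes of compact sets and for arbitrary learning rules, measurable or not. A rule has to output a list of guesses, and the worst-case length of the list is $(1+o(1))2^{d+1}$. For any fixed length of at least $2^{d+1}-1$, the worst-case sample complexity is polynomial in $1/\epsilon$ with exponent $(1+o(1))2^{d+1}/(d+1)$. For arbitrary labels, the number of guesses is $(1+o(1))/(2\epsilon)$. The lower bounds are theorems of ZFC, and the matching upper bounds assume MA.

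## 1. Introduction

In distribution-free learning, label noise does not affect which concept classes can be learned. If a suitably measurable class has finite VC dimension, minimizing the empirical error learns it from randomly flipped labels, without knowledge of the noise rate [1, 8]. We ask whether the same is true under the family of all non-atomic measures.

Without noise, the classes learnable under this family were described by Pestov [16, 17], in answer to Problem 12.8 of Vidyasagar [18]. Say that a class $\mathscr C$ *shatters* sets $A_1,\dots,A_m$ if, for each $J\subseteq\{1,\dots,m\}$, some concept contains the $A_l$ with $l\in J$ and misses the others. The *VC dimension modulo countable sets*, $\mathrm{VC}(\mathscr C\bmod\omega_1)$, is the supremum of the sizes of shattered families of uncountable sets. Under MA, a class of Borel sets is learnable under non-atomic measures if and only if this dimension is finite. Pestov's rule well-orders the class and returns the first concept that fits the sample.

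Here is why noise is an obstacle. Let $\rho$ be the uniform measure on the Cantor set $\Omega$. There is a family of $\rho$-null "curves" in $\Omega$, any two meeting in a countable set, such that $n$ random points on a suitably chosen random curve look like $n$ independent points drawn from $\rho$. The curves together with $\Omega$ form a class of dimension two modulo countable sets. Compare two situations.

- The target is $\Omega$, the measure is $\rho$, and the noise rate is $\eta$.
- The target is a curve carrying mass $1-\eta$, the remaining mass is $\eta\rho$, and there is no noise.

On average over the curves, the two situations give nearly the same samples. But a good hypothesis $h$ has $\rho(h)$ close to one in the first situation and close to zero in the second.

This example defeats one hypothesis but not two. We therefore measure the failure by letting a rule output $k$ *guesses*, of which one must be accurate. Fix a bound $\eta_0\in(0,1/2)$ on the noise rate, as small as desired. Let $s_k(\mathscr C,\epsilon,\delta)$ be the least sample size at which some rule making $k$ guesses achieves accuracy $\epsilon$ with confidence $1-\delta$, for all targets, all non-atomic measures and all noise rates up to $\eta_0$. Rules are arbitrary maps, and confidence means inner probability (Section 2).

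Our main result is the following.

**Theorem 1.** *Let $d\ge2$, and put*
$$N=2^{d+1},\qquad \lambda_-=\max\Big\{3,\Big\lceil\frac{N-2\sqrt N}{d+1}\Big\rceil\Big\},\qquad \lambda_+=\Big\lfloor\frac N{d+1}\Big\rfloor+4 .$$
*In ZFC, there is an image admissible Souslin class $\mathscr C$ of compact subsets of the Cantor set, with $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$, having the following properties.*

1. *If $k<(1-\delta)(N-2\sqrt N)$ and $\epsilon\le\eta_0/(16N)$, then $s_k(\mathscr C,\epsilon,\delta)=\infty$.*
2. *Whenever $k\epsilon\le\eta_0/64$,*
$$s_k(\mathscr C,\epsilon,1/2)\ \ge\ \frac{\eta_0}{2}\,(32k\epsilon)^{-\lambda_-}.$$

*Under MA, every class $\mathscr C$ of Borel subsets of a standard Borel space with $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$ has the following properties, where $\epsilon,\delta\le1/2$, the constant $c$ depends only on $d$ and $\eta_0$, and all guesses belong to $\mathscr C$.*

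3. *If $k\ge N-1$, then*
$$s_k(\mathscr C,\epsilon,\delta)\ \le\ c\,\big(\epsilon^{-2}+(k\epsilon)^{-\lambda_+}\big)\log\frac1{\epsilon\delta}.$$
4. *If the rule is told the noise rate, then one guess and $c\,\epsilon^{-2}\log(1/\delta)$ examples suffice.*

The bounds on the number of guesses agree up to a factor $1+o(1)$ as $d\to\infty$, and so do the exponents $\lambda_-$ and $\lambda_+$. For $d=7$, under MA, the number of guesses needed lies between $224$ and $255$, and the exponent lies between $28$ and $36$. By (4), the whole cost comes from not knowing the noise rate. By (1), no consistent additional axiom can extend Pestov's theorem to an unknown rate.

For arbitrary labels, the number of guesses is no longer bounded in terms of the dimension.

**Theorem 2.** *Consider all distributions of labelled examples whose marginal on the domain is non-atomic.*

1. *In ZFC, there is an image admissible Souslin class of compact sets with $\mathrm{VC}(\mathscr C\bmod\omega_1)\le2$ for which no rule making $k$ guesses achieves excess error $\epsilon<(1+\sqrt{2k})^{-2}$ with confidence greater than $k/(k+1)$, whatever $k$ and the sample size.*
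2. *Under MA, if $\mathrm{VC}(\mathscr C\bmod\omega_1)<\infty$, then $k$ guesses achieve every excess error $\epsilon>1/(2k)$ with every confidence less than one.*

The closest earlier negative results concern particular rules. Blumer et al. [5], under the Continuum Hypothesis, and Campos, Fernandes and Rodrigues [6], in ZFC, construct classes of VC dimension one for which some consistent rule fails. Our lower bounds apply to every rule, and our classes satisfy the usual measurability hypothesis of the distribution-free theory. In the positive direction, Hopkins, Kane, Lovett and Mahajan [11] reduce agnostic learning to realizable learning, for any family of marginals, by validating a finite list of guesses on fresh examples. That argument uses Fubini's theorem. Our results show that its conclusion fails for learnability in Pestov's sense, and that no other way of shortening the list can work.

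The main idea is that a sequence of ever better explanations of the same noisy labels behaves like a martingale. Suppose that, for $\pm1$-valued concepts,
$$\mathbb E\big[y\mid C_1(x),\dots,C_j(x)\big]=a_jC_j(x),\qquad 0<a_1<a_2<\cdots .$$
Then the sequence $C_1(x),C_2(x),\dots$ can both keep and change its sign at every step, so a long sequence forces shattering. Patterns with many sign changes are rare, and many examples are needed to observe them. The exponent in Theorem 1 is essentially the number of changes per coordinate in a balanced Gray code. For the lower bounds, we realize such martingales along the branches of a tree of nested curves.

Several ingredients are borrowed. Well-ordering the class and applying MA to its initial segments is Pestov's idea. Comparison with a mixture is Le Cam's method [14], and the independence of values of a random polynomial is classical [12]. The number $2^{d+1}-1$ arises as in Assouad's bound on the dual VC dimension [2]. Lists of guesses are used in list-decodable learning [7]. Our rule records only significant improvements, like the Ladder of Blum and Hardt [4], and its tests resemble multicalibration [10].

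Section 2 fixes the setting. Sections 3 and 4 construct the classes and bound their dimension. Section 5 proves the lower bounds, and Section 6 constructs the rule. Section 7 assembles the two theorems.

## 2. The setting

The domain $\Omega$ is a standard Borel space. Concepts and hypotheses are Borel sets. We identify a set with the function equal to $+1$ on it and $-1$ elsewhere. A class is *image admissible Souslin* [8] if it can be indexed by a standard Borel space so that the membership relation is analytic.

Put $Z=\Omega\times\{\pm1\}$. For a Borel probability measure $D$ on $Z$, let $\mathrm{err}_D(h)=D\{(x,y):y\ne h(x)\}$. The *excess error* of $h$ is $\mathrm{err}_D(h)-\inf_{C\in\mathscr C}\mathrm{err}_D(C)$. We write $D(C,\mu,\eta)$ for the law of $(x,y)$, where $x\sim\mu$ and $y$ is $C(x)$, flipped independently with probability $\eta$.

A *$k$-rule* on samples of size $n$ is any map from $Z^n$ to lists of at most $k$ hypotheses. A property of samples holds *with confidence $1-\delta$* under $D$ if it holds throughout some Borel set of $D^n$-measure at least $1-\delta$. This is the convention of [6].

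Thus $s_k(\mathscr C,\epsilon,\delta)$ is the least $n$ admitting a $k$-rule with the following property. For every $C\in\mathscr C$, every non-atomic $\mu$ and every $\eta\in[0,\eta_0]$, with confidence $1-\delta$ under $D(C,\mu,\eta)$, the list contains an $h$ with $\mu(h\triangle C)\le\epsilon$. If there is no such $n$, the value is $\infty$.

Pestov requires in addition that the error of a rule be a measurable function of the sample. Omitting this requirement only strengthens our lower bounds. It does weaken the upper bounds, but with the requirement in place the criterion fails even for a known noise rate (Proposition 2).

The upper bounds use four known results.

**Fact A** (Pestov [16, Sect. 5]). A countable class with $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$ has VC dimension at most $d$ on the complement of some countable set.

**Fact B** (Martin and Solovay; see [13]). Under MA, a union of fewer than $2^{\aleph_0}$ null sets of a non-atomic probability measure on a standard Borel space is null.

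**Fact C** (Li, Long and Srinivasan [15]; see [9, Theorem 2.11]). There is an absolute constant $c_0$ with the following property. Let $\mathscr A$ be a countable family of measurable sets of VC dimension at most $v$, let $\alpha,q,\delta\in(0,1/2]$, and let
$$n\ge c_0\,\alpha^{-2}q^{-1}\big(v\log(1/q)+\log(1/\delta)\big).$$
With probability at least $1-\delta$, the empirical measure $\hat D$ of $n$ independent draws from $D$ satisfies $|\hat D(A)-D(A)|\le\alpha(\hat D(A)+D(A)+q)$ for all $A\in\mathscr A$. (The countable case follows from the finite one by an increasing limit.)

**Fact D** (Bhat and Savage [3]; an earlier construction is attributed to Bakos). The vectors of $\{\pm1\}^m$ can be listed cyclically so that consecutive vectors differ in one coordinate, and the numbers of changes of any two coordinates differ by at most two. In particular, each coordinate changes at most $\lfloor2^m/m\rfloor+2$ times.

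Distances between probability measures are total variation distances, $\sup_A|P(A)-Q(A)|$.

## 3. Random curves and concept classes on a tree

Let $F=\mathbb F_2((z))$ be the field of formal Laurent series over the two-element field. In Sections 3–5 the domain is the compact subring $\Omega=\mathbb F_2[[z]]$, a Cantor set, with Haar probability measure $\rho$.

For $a\in F$, obtain $[a]\in\Omega$ by deleting the terms of negative degree. This map is continuous and additive, and its kernel is countable. Interleaving coefficients gives a homeomorphism $\langle\cdot,\cdot\rangle\colon\Omega^2\to\Omega$ that sends $\rho^2$ to $\rho$.

Throughout, a *polynomial* is an element of $F[x]$ with zero constant term. For a polynomial $p$, define
$$e_p\colon\Omega\to\Omega,\qquad e_p(x)=\langle x,[p(x)]\rangle .$$
The sets $e_p(\Omega)$ are the curves of the Introduction.

**Lemma 1.**

1. *Each $e_p$ is a continuous injection with $\rho$-null image. If $p\ne p'$, then $e_p(\Omega)\cap e_{p'}(\Omega)$ is countable.*
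2. *Given a polynomial $g$, an integer $n\ge1$ and $\beta>0$, there is a random polynomial $p=g+t_1x+\dots+t_nx^n$ with the following property. Draw $(x_1,\dots,x_n)\sim\rho^n$ independently of $p$, and replace $x_i$ by $e_p(x_i)$ for all $i$ in any fixed set of indices. The law of the resulting tuple is within $\beta$ of $\rho^n$.*

*Proof.* (1) The image is a copy of the graph of a continuous function, so it is null. A common point of two images gives an $x$ for which $(p-p')(x)$ lies in the countable kernel of $[\cdot]$. The polynomial $p-p'$ is not constant, so it takes each value finitely often.

(2) The matrix $V=(x_i^j)_{1\le i,j\le n}$ has determinant $\prod_ix_i\prod_{i<j}(x_j-x_i)$, which is almost surely nonzero. Choose $M$ so that, with probability at least $1-\beta$, all entries of $V^{-1}$ lie in $z^{-M}\Omega$. Let $t=(t_1,\dots,t_n)$ be uniform on the compact group $(z^{-M}\Omega)^n$.

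Fix points $x_i$ for which $V^{-1}$ has the stated property. The continuous homomorphism $t\mapsto[Vt]$ maps this group onto $\Omega^n$, since $V^{-1}v$ is a preimage of $v$. Hence $[Vt]$ has law $\rho^n$, and so does its translate $([p(x_i)])_{i\le n}$.

It follows that the joint law of the $x_i$ and the $[p(x_i)]$ is within $\beta$ of $\rho^{2n}$. Now interleave the two coordinates at the chosen indices, and discard the second coordinate at the others. ∎

We arrange some of the polynomials in a tree. The root is the polynomial $x$, at level $1$. The children of a node $p$ are all the polynomials
$$p'=x^mp+t_1x+\dots+t_mx^m,\qquad t_i\in F,$$
where $m\ge\deg p$ is a power of two. Since $m<\deg p'\le2m$, the child determines $m$, and therefore determines $p$. So this is a tree in which no polynomial occurs twice. For a node $p$ of level $j$, write $p_1,\dots,p_j=p$ for the path from the root.

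For a finite sequence $u=(u_1,\dots,u_l)$ of nodes, put
$$e_u=e_{u_1}\circ\dots\circ e_{u_l},\qquad X_u=e_u(\Omega),\qquad \rho_u=(e_u)_*\rho .$$
The empty sequence gives the identity map. Each $X_u$ is compact and each $\rho_u$ is non-atomic. Lemma 1(1) and injectivity give two properties.

- **(X1)** If $u$ is a proper initial segment of $u'$, then $X_{u'}\subseteq X_u$ and $\rho_u(X_{u'})=0$.
- **(X2)** If neither sequence is an initial segment of the other, then $X_u\cap X_{u'}$ is countable.

A *word* is a sequence of signs $w=w_1\dots w_j$ with $w_1=+$. A *change* in $w$ is an index $i$ with $w_i\ne w_{i-1}$. For a node $p$ of level $j$ and a word $w$ of length $j$, let $u(p,w)$ list, in order, the nodes $p_i$ with $i\ge2$ and $w_i=+$.

**Definition.** Let $W$ be a nonempty set of words closed under taking nonempty initial segments, and let $W_j$ consist of its words of length $j$. For a node $p$ of level $j$, put
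$$C_p=\bigcup\{X_{u(p,w)}: w\in W_j,\ w_j=+\}.$$
The class $\mathscr C(W)$ consists of all the $C_p$ and the empty set.

Every concept is compact, and the root gives the concept $\Omega$. The nodes are parametrized by a countable topological sum $T$ of finite powers of $F$, with one summand for each sequence of choices of $m$. On each summand, $(p,x)\mapsto e_{u(p,w)}(x)$ is continuous. As $\Omega$ is compact, $\{(p,x):x\in C_p\}$ is closed in $T\times\Omega$. Thus $\mathscr C(W)$ is image admissible Souslin.

**Lemma 2.** *If $p$ has level $j$ and $w\in W_j$, then $C_p(x)=w_j$ for $\rho_{u(p,w)}$-almost every $x$.*

*Proof.* For $w_j=+$ this follows from the definition. Suppose $w_j=-$. Each of the finitely many sequences used to define $C_p$ contains $p$, whereas $u(p,w)$ does not. None of them is therefore an initial segment of $u(p,w)$. Apply (X1) and (X2). ∎

## 4. VC dimension of the tree classes modulo countable sets

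Each branch of the tree carries a rich family of sign patterns. The next lemma shows that combining different branches adds few new ones.

**Lemma 3.** *Let $d\ge2$ and $N=2^{d+1}$. Each of the following conditions implies $\mathrm{VC}(\mathscr C(W)\bmod\omega_1)\le d$.*

1. *All words of $W$ have length less than $N-2\sqrt N+1$.*
2. *All words of $W$ have at most $r$ changes, where $(d+1)(r+1)<N-2\sqrt N$.*
3. *All words of $W$ have at most one change.*

*Proof.* Suppose that uncountable sets $A_1,\dots,A_{d+1}$ are shattered. As in [16], choose ultrafilters $\xi_l\ni A_l$ that contain no countable set. The *trace* of a node is $\mathrm{tr}(p)=\{l:C_p\in\xi_l\}$. Every nonempty subset of $\{1,\dots,d+1\}$ is a trace.

Let $l\in\mathrm{tr}(p)$, where $p$ has level $j$. Since $C_p$ is a finite union, some $w\in W_j$ with $w_j=+$ satisfies $X_{u(p,w)}\in\xi_l$. We claim that, for every node $p'$ of level $i\le j$,
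$$l\in\mathrm{tr}(p')\iff p'=p_i\ \text{ and }\ w_i=+. \tag{1}$$
This is clear for $i=1$, so let $i\ge2$. The implication from right to left follows from (X1). Conversely, suppose $X_{u(p',w')}\in\xi_l$ with $w'_i=+$. By (X2), one of $u(p',w')$ and $u(p,w)$ is an initial segment of the other. They end at levels $i\le j$, so $p'$ occurs in $u(p,w)$. This proves (1).

In particular, incomparable nodes have disjoint traces. Under condition 3, a word ending in $+$ consists only of pluses, so (1) also shows that traces decrease along branches. Any two traces are then nested or disjoint. This is impossible, since $\{1,2\}$ and $\{2,3\}$ are both traces.

For the other two conditions, let $I(p)$ be the union of the traces of $p$ and all its descendants. These sets decrease along branches and are disjoint for incomparable nodes. Call $p$ *heavy* if $|I(p)|>(d+1)/2$, and *light* otherwise. The heavy nodes form a single path, finite or infinite, starting at the root.

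The trace of a light node is contained in $I(p)$, where $p$ is the first light node on its path from the root. These first light nodes are pairwise incomparable. Their sets $I(p)$ therefore have sizes $g\le(d+1)/2$ summing to at most $d+1$. By convexity,
$$2^g-1\le\frac{2g}{d+1}\,(\sqrt N-1),$$
so light nodes supply at most $2(\sqrt N-1)$ nonempty traces. The heavy path must supply at least $N-2\sqrt N+1$ distinct nonempty traces.

This contradicts condition 1, because $C_p$ is empty at levels where $W$ has no words.

Under condition 2, fix $l$, and record along the heavy path whether $l$ belongs to the trace. By (1), every initial segment of this sign sequence that ends in $+$ belongs to $W$. The whole sequence thus has at most $r+1$ changes. Hence the heavy path has at most $1+(d+1)(r+1)<N-2\sqrt N+1$ distinct traces, again a contradiction. ∎

## 5. Many guesses and large samples are necessary

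Let $p$ be a node of level $j$, and let $Q$ be a probability distribution on $W_j\times\{\pm1\}$. Write $D[p,Q]$ for the law of $(x,y)$ obtained by drawing $(w,y)\sim Q$ and then $x\sim\rho_{u(p,w)}$. Its marginal on $\Omega$ is non-atomic. Write $\bar Q$ for the image of $Q$ under deletion of the last letter of the word.

The following lemma finds a branch along which one sample is typical for many distributions at once. Fubini's theorem is applied only to Borel sets that have already been chosen. This is why no measurability of the rule will be needed.

**Lemma 4.** *Let $Q_j$ be distributions on $W_j\times\{\pm1\}$, $1\le j\le K$, such that $\bar Q_{j+1}^{\,n}$ is within $\theta$ of $Q_j^n$ for all $j<K$. Assign to each node $p$ of level $j\le K$, in any manner, a Borel set $G_p\subseteq Z^n$ with $D[p,Q_j]^n(G_p)\ge1-\delta$. Suppose that, along every path $p_1,\dots,p_K$, each sample belongs to at most $k$ of the sets $G_{p_j}$. Then*
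$$1-\delta\le k/K+k\theta .$$

*Proof.* Fix $\beta>0$. We choose a path recursively so that the Borel functions $f_j=\sum_{i\le j}\mathbf 1_{G_{p_i}}$ satisfy
$$\int f_j\,dD[p_j,Q_j]^n\ \ge\ j\big(1-\delta-k(\theta+\beta)\big). \tag{2}$$
The root satisfies (2). Given $p_j$, choose a power of two $m\ge\max\{n,\deg p_j\}$. Lemma 1(2), with $g=x^mp_j$, provides a random child $p$ of $p_j$.

A sample from $D[p,Q_{j+1}]^n$ can be generated as follows. Draw independent pairs $(w^i,y_i)\sim Q_{j+1}$ and independent points $x_i\sim\rho$. Put $x_i'=e_p(x_i)$ if $w^i$ ends in $+$, and $x'_i=x_i$ otherwise. The $i$-th example is
$$\big(e_{u(p_j,\bar w^i)}(x'_i),\ y_i\big),$$
where $\bar w^i$ is $w^i$ without its last letter.

Conditionally on the words and labels, and averaging over $p$, the tuple $(x_i')$ has law within $\beta$ of $\rho^n$. The average of $D[p,Q_{j+1}]^n$ is therefore within $\beta$ of $D[p_j,\bar Q_{j+1}]^n$, and within $\theta+\beta$ of $D[p_j,Q_j]^n$. As $0\le f_j\le k$, some child $p_{j+1}$ satisfies
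$$\int f_j\,dD[p_{j+1},Q_{j+1}]^n\ \ge\ \int f_j\,dD[p_j,Q_j]^n-k(\theta+\beta).$$
Adding the indicator of $G_{p_{j+1}}$ gives (2) for $j+1$.

Finally, use $f_K\le k$ in (2) and let $\beta\to0$. ∎

**Proposition 1.**

1. *Let $K\ge2$, and let $W$ consist of all words of length at most $K$. If $\epsilon\le\eta_0/(16K)$ and $k<(1-\delta)K$, then $s_k(\mathscr C(W),\epsilon,\delta)=\infty$.*
2. *Let $r\ge1$, and let $W$ consist of all words with at most $r$ changes. If $k\epsilon\le\eta_0/64$, then $s_k(\mathscr C(W),\epsilon,1/2)\ge(\eta_0/2)(32k\epsilon)^{-(r+2)}$.*

*Proof.* In case 2, set $K=4k$ and $\delta=1/2$. In both cases put $\tau=8\epsilon$, so that $K\tau\le\eta_0/2$. For $1\le j\le K$, let
$$a_j=(1-\eta_0)(1-2\tau)^{K-j},\qquad \eta_j=(1-a_j)/2 .$$
Then $1-2\eta_0\le(1-\eta_0)^2\le a_j\le1-\eta_0$, so each $\eta_j$ is an admissible noise rate.

Generate a random word of length $K$ as follows. Start with $+$. At each step, if a change of sign would keep the word in $W$, make that change with probability $\tau$. In all other cases repeat the last letter. Let $P_j$ be the law of the first $j$ letters. Let $Q_j$ be the law of $(w,y)$, where $w\sim P_j$ and $\mathbb E[y\mid w]=a_jw_j$. By Lemma 2, for a node $p$ of level $j$,
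$$D[p,Q_j]=D(C_p,\mu_p,\eta_j),\qquad\text{where }\ \mu_p=\sum_{w}P_j(w)\,\rho_{u(p,w)} .$$

Suppose a $k$-rule succeeds with sample size $n$. For each such $p$, choose a Borel set $G_p$ of probability at least $1-\delta$ on which some guess is $\epsilon$-accurate for $(C_p,\mu_p)$.

*No guess serves two nodes on one path.* Let $i<j$. The words $+^i$ and $+^i-^{j-i}$ give the same sequence
$$u=u(p_i,+^i)=u(p_j,+^i-^{j-i}).$$
Their probabilities under $P_i$ and $P_j$, respectively, are at least $\tau(1-\tau)^K\ge4\epsilon$. By Lemma 2, $\rho_u(C_{p_i})=1$ and $\rho_u(C_{p_j})=0$. Hence every hypothesis $h$ satisfies
$$\mu_{p_i}(h\triangle C_{p_i})+\mu_{p_j}(h\triangle C_{p_j})\ \ge\ 4\epsilon\big(1-\rho_u(h)\big)+4\epsilon\,\rho_u(h)=4\epsilon .$$
A sample therefore lies in at most $k$ of the sets $G_{p_j}$, and Lemma 4 applies.

*Consecutive levels are close.* Under $\bar Q_{j+1}$, the word $w$ has law $P_j$. If a change is allowed after $w$, then
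$$\mathbb E[y\mid w]=a_{j+1}(1-2\tau)w_j=a_jw_j,$$
exactly as under $Q_j$. Otherwise this expectation is $a_{j+1}w_j$.

In case 1, a change is always allowed. Thus $\theta=0$, and Lemma 4 gives $k\ge(1-\delta)K$, contrary to the assumption.

In case 2, a change is forbidden only when $w$ already has $r$ changes. This has probability at most $\binom Kr\tau^r\le(K\tau)^r$. Consequently,
$$\chi^2(\bar Q_{j+1}\,\|\,Q_j)\ \le\ (K\tau)^r\,\frac{(a_{j+1}-a_j)^2}{1-a_j^2}\ \le\ \frac{4\tau^2(K\tau)^r}{\eta_0}.$$
Relative entropy is at most $\chi^2$ and is additive over products. By Pinsker's inequality, we may take $\theta^2=2n\tau^2(K\tau)^r/\eta_0$. Lemma 4 gives $1/2\le1/4+k\theta$, that is, $\theta\ge1/K$. Therefore $n\ge(\eta_0/2)(K\tau)^{-(r+2)}$, and $K\tau=32k\epsilon$. ∎

The same curves show why the upper bounds are stated in terms of inner probability.

**Proposition 2.** *Let $\mathscr C$ consist of all curves $e_p(\Omega)$ and their complements. Then $\mathrm{VC}(\mathscr C\bmod\omega_1)\le3$. Fix $\eta\in(0,1/2)$ and $n$. Let $\mathcal L$ be a $1$-rule such that $S\mapsto\mu(\mathcal L(S)\triangle C)$ is measurable for the completion of $D(C,\mu,\eta)^n$, for all $C\in\mathscr C$ and all non-atomic $\mu$. Then, for some such $C$ and $\mu$, the error is at least $1/4$ with probability at least $1/3$.*

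*Proof.* Suppose four uncountable sets are shattered. For each way of splitting them into two pairs, some curve contains one pair and misses the other. Two different splittings give distinct curves with an uncountable intersection, contradicting Lemma 1.

Let $U$ be the product of $\rho$ and a fair sign. It has the same null sets as $D(C,\rho,\eta)$. Taking $C$ to be a curve, we see that $\rho(\mathcal L(S))$ is measurable for the completion of $U^n$. Hence one of the events $\{\rho(\mathcal L(S))\ge1/2\}$ and $\{\rho(\mathcal L(S))<1/2\}$ contains a Borel set $G$ with $U^n(G)\ge1/2$.

Let $\mu=\frac12(\rho+(e_p)_*\rho)$. Take $C=e_p(\Omega)$ in the first case, and its complement in the second. On $G$, the error is at least $1/4$. The labels are independent fair signs, so for $p$ random as in Lemma 1(2), with $g=0$ and $\beta=1/6$, the average of $D(C,\mu,\eta)^n$ is within $1/6$ of $U^n$. Some $p$ thus gives $G$ probability at least $1/3$. ∎

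## 6. Martin's Axiom and a rule making few guesses

Now let $\Omega$ be any standard Borel space, let $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$, and put $N=2^{d+1}$. Fix a well-ordering $\prec$ of $\mathscr C$ of least order type. There are at most $2^{\aleph_0}$ Borel sets, so each segment $\mathscr C_C=\{h\in\mathscr C:h\preceq C\}$ has fewer than $2^{\aleph_0}$ elements.

A *cell* of a family of concepts is an intersection of at most $N$ sets, each a member of the family or the complement of one. The whole domain counts as a cell. Given a sample, $\hat D$ and $\hat{\mathbb E}$ denote its empirical measure and mean. For $B\subseteq\Omega$, we abbreviate $\hat D(B\times\{\pm1\})$ to $\hat D(B)$. Put
$$a(h)=\mathbb E[y\,h(x)]=1-2\,\mathrm{err}_D(h),\qquad \hat a(h)=\hat{\mathbb E}[y\,h(x)].$$

**Lemma 5 (assuming MA).** *Let $C\in\mathscr C$, let $D$ have a non-atomic marginal, and let $\alpha,q,\delta\in(0,1/2]$. Suppose $n\ge c_d\,\alpha^{-2}q^{-1}\log(1/(q\delta))$, for a suitable $c_d$ depending only on $d$. Then, with confidence $1-\delta$, the following hold for all cells $B$ of $\mathscr C_C$ and all $h\in\mathscr C_C$.*

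1. *If $B$ is countable, it contains no sample point.*
2. *Both $A=B\times\{\pm1\}$ and $A=\{(x,y):x\in B,\ y\ne h(x)\}$ satisfy $|\hat D(A)-D(A)|\le\alpha(\hat D(A)+q)$.*

*Proof.* For each pair $(B,h)$, the samples violating the conclusion form a Borel set $E_{B,h}$. Choose countably many pairs so that the union $E$ of their sets has the largest possible measure. Then each $E_{B,h}\setminus E$ is null. By Fact B, so is the union of all these differences. It suffices to prove $D^n(E)\le\delta$.

The chosen pairs involve countably many concepts, so assertion 1 holds for them almost surely. By Fact A, after removing a null set, these concepts have VC dimension at most $d$. The corresponding sets $A$ are Boolean combinations of at most $N+1$ concepts and the label. By Sauer's lemma, their VC dimension is bounded in terms of $d$. Apply Fact C with $\alpha/3$ in place of $\alpha$, and use $D(A)\le\hat D(A)+|\hat D(A)-D(A)|$. ∎

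Taking $B=\Omega$, $q=1/2$ and $\alpha=\gamma/6$, where $0<\gamma\le1$, we see that $O_d(\gamma^{-2}\log(1/\delta))$ examples ensure, with confidence $1-\delta$,
$$|\hat a(h)-a(h)|\le\gamma/2\qquad\text{for all }h\in\mathscr C_C. \tag{3}$$

These estimates hold only up to the target in the well-ordering, and the rule does not know where the target lies. It will record successive improvements, subject to tests that the target passes and that limit the number of records.

Given $k\ge N-1$ and $\epsilon\le1/2$, put
$$\gamma=(1-2\eta_0)\epsilon,\qquad b=\Big\lfloor\frac k{N-1}\Big\rfloor,\qquad \Gamma=\min\{b\gamma,1\},$$
$$R=\Big\lfloor\frac N{d+1}\Big\rfloor+2,\qquad q=4^{-N}\Gamma^R .$$

**The rule.** Having chosen $h_1,\dots,h_{j-1}$, let $h_j$ be the $\prec$-first $h\in\mathscr C$ that passes the following tests. If there is none, stop and output the concepts chosen so far.

- **(T1)** $\hat a(h)\ge0$ if $j=1$, and $\hat a(h)\ge\hat a(h_{j-1})+\gamma$ if $j>1$.
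- **(T2)** No countable cell of $\{h_1,\dots,h_{j-1},h\}$ contains a sample point.
- **(T3)** Every cell $B$ of $\{h_1,\dots,h_{j-1},h\}$ satisfies
$$\Big|\hat{\mathbb E}\big[y\,h(x)\mathbf 1_B(x)\big]-\hat a(h)\hat D(B)\Big|\le\frac\Gamma{10}\big(\hat D(B)+q\big).$$

Test (T3) asks that $h$ disagree with the labels at nearly the same rate in every cell that is not too small.

**Lemma 6.** *On every sample, the rule outputs at most $k$ concepts.*

*Proof.* Suppose $h_{k+1}$ exists. For $1\le i\le N$, put $g_i=h_{1+(i-1)b}$ and $\hat a_i=\hat a(g_i)$. By (T1),
$$0\le\hat a_i\le1,\qquad \hat a_{i+1}\ge\hat a_i+\Gamma .$$

Let $i<N$, and let $B$ be a cell obtained by prescribing the signs of $g_1,\dots,g_i$, with $\hat D(B)\ge q$. Split it into $B'$, where $g_{i+1}=g_i$, and $B''$, where $g_{i+1}=-g_i$. Put $f=\hat D(B'')/\hat D(B)$. We have
$$\hat{\mathbb E}[y\,g_i\mathbf 1_B]=\hat{\mathbb E}[y\,g_{i+1}\mathbf 1_{B'}]-\hat{\mathbb E}[y\,g_{i+1}\mathbf 1_{B''}].$$
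Applying (T3) to all three terms and dividing by $\hat D(B)$ gives
$$|\hat a_i-(1-2f)\hat a_{i+1}|\ \le\ \frac\Gamma{10}\cdot\frac{2\hat D(B)+3q}{\hat D(B)}\ \le\ \frac\Gamma2 .$$
Therefore
$$2f\,\hat a_{i+1}\ge\hat a_{i+1}-\hat a_i-\frac\Gamma2\ge\frac\Gamma2,\qquad 2(1-f)\,\hat a_{i+1}\ge\hat a_{i+1}+\hat a_i-\frac\Gamma2\ge\frac{\hat a_{i+1}}2 .$$
Since $0<\hat a_{i+1}\le1$, we conclude that
$$\hat D(B'')\ge\frac\Gamma4\hat D(B),\qquad \hat D(B')\ge\frac14\hat D(B). \tag{4}$$

By Fact D, list $\{\pm1\}^{d+1}$ as $v_1,\dots,v_N$ so that each coordinate changes at most $R$ times. After reflecting coordinates, we may assume that all entries of $v_1$ equal one sign which $g_1$ takes on at least half of the sample.

Fix a coordinate $l$. By (4) and induction on $i$, the cell on which $g_1=v_1(l),\dots,g_i=v_i(l)$ has empirical measure at least $4^{-i}\Gamma^{t}\ge q$, where $t\le R$ is the number of changes in $v_1(l),\dots,v_i(l)$. In particular,
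$$B_l=\{x:g_i(x)=v_i(l)\text{ for all }i\le N\}$$
contains a sample point. As $g_N$ passed (T2), the set $B_l$ is uncountable.

The concepts $g_1,\dots,g_N$ thus shatter the uncountable sets $B_1,\dots,B_{d+1}$, a contradiction. ∎

**Lemma 7 (assuming MA).** *Let $D=D(C,\mu,\eta)$, where $C\in\mathscr C$, $\mu$ is non-atomic and $\eta\le\eta_0$. Suppose $\delta\le1/2$ and*
$$n\ge c'_d\Big(\gamma^{-2}\log\frac1\delta+\Gamma^{-R-2}\log\frac1{\Gamma\delta}\Big),$$
*for a suitable $c'_d$ depending only on $d$. Then, with confidence $1-\delta$, some guess $h_j$ satisfies $\mu(h_j\triangle C)\le\epsilon$.*

*Proof.* With confidence $1-\delta$, both (3) and the conclusion of Lemma 5 hold, the latter with $\alpha=\Gamma/90$ and the above $q$. Fix such a sample.

Let $B$ be a cell of $\mathscr C_C$, and put $A=\{(x,y):x\in B,\ y\ne C(x)\}$. Then $D(A)=\eta\mu(B)$ and $a(C)=1-2\eta$, so
$$\big|\hat{\mathbb E}[y\,C\,\mathbf 1_B]-a(C)\hat D(B)\big|=2\big|\eta\hat D(B)-\hat D(A)\big|\le3\alpha\big(\hat D(B)+q\big).$$
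For $B=\Omega$, this gives $|\hat a(C)-a(C)|\le6\alpha$. Replacing $a(C)$ by $\hat a(C)$ in the display therefore raises the factor $3\alpha$ to at most $9\alpha=\Gamma/10$. Consequently, $C$ passes (T2) and (T3) whenever all earlier guesses lie in $\mathscr C_C$.

By (3), $\hat a(C)\ge1-2\eta_0-\gamma/2\ge0$. So $h_1$ exists and lies in $\mathscr C_C$. Let $j$ be the largest index such that $h_1,\dots,h_j$ exist and all lie in $\mathscr C_C$. At step $j+1$, the target must fail (T1), since otherwise $h_{j+1}$ would exist and satisfy $h_{j+1}\preceq C$. Thus $\hat a(C)<\hat a(h_j)+\gamma$, and (3) yields
$$2(1-2\eta)\,\mu(h_j\triangle C)=a(C)-a(h_j)\le2\gamma .$$
Hence $\mu(h_j\triangle C)\le\epsilon$. ∎

## 7. The proofs of the main theorems

**Theorem 1, (1) and (2).** Let $W$ consist of the words of length at most $K=\lceil N-2\sqrt N\rceil$. Let $W'$ consist of the words with at most $r=\lambda_--2$ changes. By Lemma 3, both $\mathscr C(W)$ and $\mathscr C(W')$ have dimension at most $d$ modulo countable sets. For $W'$, use condition 3 if $\lambda_-=3$, and condition 2 otherwise.

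Place the two classes on disjoint copies of the Cantor set, and let $\mathscr C$ be their union. A shattered family lies inside one concept, and hence inside one copy. The class on that copy contains $\emptyset$, so it shatters the family by itself. Thus $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$. A rule for $\mathscr C$ restricts to a rule for each of the two classes, and Proposition 1 gives both assertions.

**Theorem 1, (3).** Apply Lemmas 6 and 7. We have $R+2=\lambda_+$, $b\ge k/(2N)$ and $\Gamma\ge\gamma$, which give the stated bound.

**Theorem 1, (4).** With $\gamma=(1-2\eta_0)\epsilon$, output the $\prec$-first concept $h$ such that $\hat a(h)\ge1-2\eta-\gamma/2$, if there is one. When (3) holds, the target qualifies. Hence $h\in\mathscr C_C$ and $a(C)-a(h)\le\gamma$, which gives $\mu(h\triangle C)\le\epsilon$. ∎

**Theorem 2, (1).** Let $W$ consist of the words with at most one change. By Lemma 3, $\mathscr C(W)$ has dimension at most two modulo countable sets. Put
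$$K=k+1,\qquad t=\sqrt{2k},\qquad v=\frac1{t+2k}=\frac1{t(1+t)}.$$
Let $Q_K$ give mass $(t+k)v$ to the pair $(+^K,+1)$, and mass $v$ to each pair $(+^i-^{K-i},-1)$, $1\le i\le k$. Define $Q_j=\bar Q_{j+1}$ for $j<K$.

Along a path, write $\rho_i=\rho_{u(p_i,+^i)}$. Under $Q_j$, the word $+^j$ carries positive labels with mass $(t+k)v$ and negative labels with mass $(k-j+1)v$. By Lemma 2, under $D[p_j,Q_j]$,
$$\mathrm{err}(h)-\mathrm{err}(C_{p_j})=(t+j-1)\,v\,\big(1-\rho_j(h)\big)+v\sum_{i<j}\rho_i(h).$$
If $h$ has excess error at most $\epsilon$ at two levels $i<j$, then $tv(1-\rho_i(h))\le\epsilon$ and $v\rho_i(h)\le\epsilon$. These inequalities force
$$\epsilon\ge\frac{tv}{1+t}=(1+t)^{-2}.$$
For smaller $\epsilon$, each guess serves at most one node of the path. Lemma 4, with $\theta=0$, bounds the confidence by $k/(k+1)$.

**Theorem 2, (2).** Choose $\gamma\in(0,1]$ with $1/(2k)+2\gamma\le\epsilon$. For $1\le j<k$, the $j$-th guess is the $\prec$-first concept with empirical error at most $j/(2k)+\gamma$, if one exists. The last guess is whichever of $\emptyset$ and $\Omega$ has smaller empirical error.

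Let $e^*=\inf_{C\in\mathscr C}\mathrm{err}_D(C)$. Suppose first that $(j-1)/(2k)\le e^*<j/(2k)$ for some $j<k$. Choose $C$ with error less than $j/(2k)$. When (3) holds, the $j$-th guess lies in $\mathscr C_C$ and has error at most $j/(2k)+2\gamma\le e^*+\epsilon$.

Otherwise $e^*\ge1/2-1/(2k)$. By Hoeffding's inequality, with confidence $1-\delta$, the last guess has error at most $1/2+\gamma\le e^*+\epsilon$. In both cases the sample size needed does not depend on $D$. ∎

## 8. Conclusion

Finite VC dimension modulo countable sets controls learning from noisy labels much less tightly than it controls noiseless learning. Under MA, a known noise rate allows one guess and $O(\epsilon^{-2})$ examples. An unknown rate can require about $2^{d+1}$ guesses and a sample size whose exponent in $1/\epsilon$ is about $2^{d+1}/(d+1)$. These losses cannot occur for universally separable classes, where Pestov's theorem gives uniform convergence. They do occur for classes of compact sets with a closed membership relation.

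Like Pestov's theorem, our results measure success with the product measure on the whole sample. For any fixed list of guesses, a fresh test sample selects a good one with high probability. Theorem 1 shows that the set of successful pairs of training and test samples can nevertheless have inner probability at most $1/(N-2\sqrt N)$, for small $\epsilon$ and a suitable distribution.

Two questions remain. First, what is the exact number of guesses under MA? Our bounds differ by about $2\sqrt N$, and the difference comes entirely from the light nodes in Lemma 3. Second, is there a combinatorial description of the individual classes that can be learned under non-atomic measures with one guess and an unknown noise rate? By Theorem 1, it would have to be strictly stronger than finiteness of $\mathrm{VC}(\mathscr C\bmod\omega_1)$.
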